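# Adaptive Conformal Inference Against Any Bettor

Claude

*Autonomous unpublished manuscript*

## Abstract

On exchangeable data, the errors of a smoothed online conformal predictor are independent coin flips, so they obey every law of probability. On arbitrary data streams, adaptive methods recover a few of these laws, one at a time. The betting method of Podkopaev et al. (2024), for instance, recovers the law of large numbers when the scores are bounded. In this paper, we show that any prescribed countable family of almost-sure laws can be recovered, and we determine the exact worst-case cost. We give a deterministic predictor, with nothing to tune, that keeps bounded the wealth of any given gambler who bets on its errors. The scores need only satisfy a mild growth condition. The pinball loss of the predictor exceeds that of an arbitrary baseline by at most $(1+o(1))\sqrt{2V_T\ln\ln V_T}$, where $V_T$ is the baseline's cumulative asymmetric squared error. This is optimal, including the constant. If the wealth may grow like $V_T^\theta$ with $0<\theta<1/2$, the optimal cost is $c(\theta)\sqrt{V_T}$ for an explicit function $c$.

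## 1. Introduction

A prediction interval with nominal coverage $1-\alpha$ should miss about a fraction $\alpha$ of the time, but its users expect more. The misses should not come in long runs, gather in one part of the feature space, or concentrate on the rounds where the interval is short. Under exchangeability, the errors of smoothed online conformal prediction are i.i.d. Bernoulli$(\alpha)$ (Vovk et al., 2005a). An oracle that knows the conditional quantiles does better still, since its errors are Bernoulli$(\alpha)$ given everything known when the interval is issued.

We consider a stream $((X_t,Y_t))_{t\ge1}$ that follows no probabilistic model. In round $t$, a predictor issues an interval of radius $s_t$ around a point forecast, and $\mathrm{err}_t\in\{0,1\}$ records whether the interval misses $Y_t$. The usual requirement is long-term coverage:

$$\frac1T\sum_{t=1}^T \mathrm{err}_t\longrightarrow\alpha. \tag{1}$$

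This is the strong law of large numbers, which is only one of the laws that the oracle obeys. We ask which of the others can be guaranteed, and at what cost in pinball loss.

The cost is an essential part of the question. A predictor that uses only empty and enormous intervals can produce any error sequence it likes (see Davis, 2016), and it is useless.

**Related Work.** Gibbs and Candès (2021) obtained (1) by online gradient descent. Angelopoulos et al. (2023, 2024) added baseline forecasts and decaying step sizes. Podkopaev et al. (2024) removed the learning rate by using the stake of a Krichevsky–Trofimov (KT) bettor as the radius (Orabona and Pál, 2016), and they proved (1) for bounded scores. T. Liu et al. (2026) obtained coverage error $O(\sqrt{\ln T/T})$ and regret $O(\sqrt{T\ln T})$ for betting predictors, allowing polynomially growing scores. Conditional forms of (1) appear in Bastani et al. (2022) and, without tuning, in Bharti et al. (2026). Gui et al. (2026) and M. Liu (2026) determine what a hard limit on the running error count costs on i.i.d. data. Each of these works controls a particular family of sums of errors.

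Passing general tests on arbitrary data is a classical theme for *probability* forecasts (Sandroni, 2003; Vovk et al., 2005b). Betting tests for quantile forecasts are studied by Antonov et al. (2026).

We borrow several ideas. Our root-finding step is defensive forecasting (Vovk et al., 2005b), which Perdomo and Recht (2025) also apply to conformal prediction. The treatment of regret as one more gambler comes from Chernov et al. (2010), and the additive correction of a baseline comes from Cutkosky (2019). Our mixing measure is of the type used by Robbins and Siegmund (1970). Our one-step inequality is a relative of the empirical Bernstein bounds of Fan et al. (2015) and Howard et al. (2021). Constants like $c(\theta)$ arise in crossing problems for square-root boundaries (Breiman, 1967), and Harvey et al. (2020) used one to settle anytime regret with two experts.

**Contributions.** We extend the guarantee of Podkopaev et al. (2024) from the law of large numbers to an arbitrary almost-sure law, and to tests that depend on the features and on the issued radius (Theorem 1 and Corollary 2). The cost adapts to the errors of the baseline and involves no bound on the scores. We then find the exact trade-off between this cost and the evidence that a gambler can collect against the predictor (Theorems 3 and 4). Finally, we show that the assumptions cannot be weakened by much (Proposition 5).

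## 2. Betting-based Audits of Adaptive Conformal Inference

Fix $\alpha\in(0,1/2]$ and write $\sigma^2=\alpha(1-\alpha)$. The set issued in round $t$ is $[\hat Y_t-s_t,\hat Y_t+s_t]$, which is empty if $s_t<0$. With the score $S_t=|Y_t-\hat Y_t|$, we have $\mathrm{err}_t=\mathbf 1\{S_t>s_t\}$. The response may be chosen after $s_t$ is announced.

**Quantile Loss and Baselines.** The pinball loss is $\ell(s,S)=\max\{(1-\alpha)(S-s),\,\alpha(s-S)\}$. The quantity $g_t=\alpha-\mathrm{err}_t$ is a subgradient of $\ell(\cdot,S_t)$ at $s_t$.

Before choosing $s_t$, the predictor sees a baseline radius $u_t$, which may come from any method. By convexity,

$$\ell(s_t,S_t)-\ell(u_t,S_t)\le g_t(s_t-u_t). \tag{2}$$

Let $r_t=S_t-u_t$ be the baseline's residual, and let $q(r)=(1-\alpha)r_+^2+\alpha r_-^2$. Define the excess loss and the baseline's squared error by

$$R_T=\sum_{t=1}^T\big(\ell(s_t,S_t)-\ell(u_t,S_t)\big),\qquad V_T=e^e+\sum_{t=1}^Tq(r_t).$$

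For $v\ge e^e$, put $L(v)=\ln\ln v\ge1$ and $M(v)=\sqrt v/L(v)$. Differentiation shows that $M$ is increasing and that $L(v)/v$ is decreasing. Also, $M>1$.

Round $t$ is *exceptional* if $|r_t|\ge M(V_{t-1})$. Let $n_T$ be the number of exceptional rounds up to time $T$. A stream is *regular* if it has finitely many exceptional rounds.

Regularity says that eventually no single residual rivals all the earlier ones combined. It holds whenever the residuals are bounded. It also holds almost surely for stationary ergodic residuals with a finite moment of order $p>2$, even after multiplication by a polynomial trend (Appendix A).

**Auditors.** An *auditor* is a gambler with initial wealth $W_0=1$. In round $t$, having seen the past, $X_t$ and $u_t$, it announces a continuous stake function

$$\beta_t:\mathbb R\to\left[-\frac{W_{t-1}}{1-\alpha},\ \frac{W_{t-1}}{\alpha}\right].$$

The predictor then chooses $s_t$, and the wealth becomes

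$$W_t=W_{t-1}-\beta_t(s_t)\,g_t\ \ge 0.$$

A positive stake is a bet on a miss. Against the oracle, $W_t$ is a nonnegative martingale, so it is almost surely bounded. Conversely, every almost-sure law of Bernoulli$(\alpha)$ sequences has an auditor that becomes infinitely rich whenever the law fails (Ville, 1939). It therefore suffices to keep the wealth of a given auditor bounded.

**Our Approach.** The argument of Podkopaev et al. (2024) can be put in these terms. If the stake does not depend on the radius and we set $s_t=u_t+\beta_t$, then (2) gives $W_T\le1-R_T$. The excess loss is then at most one, and the wealth is at most one plus the baseline's loss, which is typically linear in $T$. This proves (1), because a failure of (1) makes the KT bettor exponentially rich. It gives nothing for laws whose failure is worth less than linear wealth.

To reach bounded wealth, we introduce a second gambler, who profits when the predictor loses to the baseline. For $v\ge e^e$, let

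$$\lambda_v=\sqrt{\frac{2L(v)}v},\qquad \frac1{\eta_v}=\frac1{\lambda_v}+M(v),\qquad \pi(dv)=\frac{dv}{v\,\ln v\,L(v)^2}.$$

Here $\pi$ is a probability measure on $[e^e,\infty)$. The wealth of the second gambler is

$$\Psi(R,V)=\int_V^\infty e^{\eta_v(R-\lambda_vV/2)}\,\pi(dv).$$

Moving the radius from $u_t$ to $u_t+b$ makes this gambler bet, in effect, the amount

$$\Gamma(b;R,V)=\int_V^\infty\gamma(\eta_vb)\,e^{\eta_v(R-\lambda_vV/2)}\,\pi(dv)$$

on coverage, where

$$\gamma(x)=\frac{e^{\alpha x}-1}{\alpha}\quad(x\ge0),\qquad \gamma(x)=\frac{1-e^{-(1-\alpha)x}}{1-\alpha}\quad(x<0).$$

We choose $b$ so that the two bets cancel. The sum of the two wealths then cannot grow, which controls the audit and the loss together.

> **Algorithm 1.** Hedged Adaptive Conformal Predictor.
>
> **Initialize:** $R_0=0$, $V_0=e^e$. For $t=1,2,\dots$:
>
> 1. Receive $\hat Y_t$, $u_t$ and $\beta_t$. Set $m_t=M(V_{t-1})$.
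> 2. Let $F_t(b)=\beta_t(u_t+b)-\Gamma(b;R_{t-1},V_{t-1})$.
> 3. If $F_t$ has a zero in $[-m_t,m_t]$, let $b_t$ be a zero of least absolute value. Otherwise $F_t$ has constant sign there, and we let $b_t=m_t\operatorname{sign}F_t(0)$.
> 4. Issue the interval with radius $s_t=u_t+b_t$.
> 5. Observe $Y_t$ and update $R_t$ and $V_t$.

Apart from running the auditor and the baseline, the predictor stores two numbers and solves one scalar equation per round. Its intervals are always finite. All proofs are in Appendix B.

**Theorem 1.** *Run Algorithm 1 with any auditor and any baseline.*

*(a) On every stream and for every $T$,*

$$W_T\le2\alpha^{-n_T},\qquad R_T\le11\sqrt{V_T\ln\ln V_T}+3\,n_T\ln(1/\alpha)\sqrt{V_T}.$$

*(b) On every regular stream, $\sup_TW_T<\infty$. If also $V_T\to\infty$, then*

$$\limsup_{T\to\infty}\frac{R_T}{\sqrt{2V_T\ln\ln V_T}}\le1.$$

To state the consequences, call $f=(f_t)$ a *weight* if each $f_t:\mathbb R\to[-1,1]$ is continuous and is determined by the past, $X_t$ and $u_t$. The indicator that $X_t$ lies in a given group is one example. Put

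$$Z_T^f=\sum_{t=1}^Tf_t(s_t)g_t,\qquad A_T^f=e^e+\sigma^2\sum_{t=1}^Tf_t(s_t)^2.$$

**Corollary 2.** *Fix a set $\mathcal A\subseteq\{0,1\}^{\mathbb N}$ that has probability one under i.i.d. Bernoulli$(\alpha)$ sampling, and fix a countable family of weights. There is an auditor for which Algorithm 1 has the following properties on every regular stream.*

*(a) The sequence $(\mathrm{err}_t)_{t\ge1}$ belongs to $\mathcal A$.*

*(b) For each weight in the family with $A_T^f\to\infty$,*

$$\limsup_{T\to\infty}\frac{|Z_T^f|}{\sqrt{2A_T^f\ln\ln A_T^f}}\le1.$$

*(c) Suppose that the scores lie in $[0,D]$ for an unknown $D>0$. Take as the baseline projected gradient descent on $[0,\infty)$, started at zero, with steps $t^{-1/2}$. Then the stream is regular, and*

$$\sum_{t=1}^T\ell(s_t,S_t)-\min_s\sum_{t=1}^T\ell(s,S_t)\le(1+o(1))\,D\sqrt{2\sigma^2T\ln\ln T}.$$

A countable intersection of sets of probability one has probability one. A single predictor can therefore guarantee all of the following on every regular stream:

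- the two-sided law of the iterated logarithm for the number of misses;
- the Bernoulli limiting frequency for every finite pattern of errors;
- a longest run of misses up to time $T$ of length $(1+o(1))\ln T/\ln(1/\alpha)$;
- coverage error at most $2\sqrt{\ln T/|I|}$ on every window $I\subseteq[1,T]$, for all large $T$.

Part (b) gives conditional coverage at the oracle's rate and with the oracle's constant. Applied to a countable dense family, it also gives $T^{-1}\sum_{t\le T}f(X_t,s_t)g_t\to0$ for every continuous $f$ on $\mathbb R^d\times\mathbb R$ that vanishes at infinity.

The law must be fixed before the predictor is built. No sequence obeys all laws at once, since each single sequence forms a null set.

## 3. Optimality

**The Trade-off Between Evidence and Loss.** Using the stake as the correction gives bounded excess loss and linear wealth. Algorithm 1 gives bounded wealth at an iterated-logarithm cost. To describe what lies between these two, define

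$$J(c,\theta)=\int_0^\infty\big(1-e^{cx-x^2/2}\big)\,x^{-1-2\theta}\,dx,\qquad c\ge0,\quad 0<\theta<\tfrac12.$$

This function is jointly continuous and strictly decreasing in $c$. It is positive at $c=0$ and tends to $-\infty$ as $c\to\infty$. Let $c(\theta)>0$ be its unique zero.

For fixed $c>0$, the integral tends to $+\infty$ as $\theta\downarrow0$ and to $-\infty$ as $\theta\uparrow1/2$. Hence $c(\theta)$ tends to $\infty$ and to $0$ at these two ends. Numerically, $c(1/4)\approx0.765$.

**Theorem 3.** *Let $\theta\in(0,1/2)$ and $c>c(\theta)$. There is a deterministic predictor such that, for every auditor, every baseline and every regular stream with $V_T\to\infty$,*

$$W_T=O(V_T^\theta),\qquad\limsup_{T\to\infty}R_T/\sqrt{V_T}\le c.$$

The predictor is described in Appendix A. A single auditor shows that Theorems 1 and 3 are both sharp, even when a bound on the scores is known.

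**Theorem 4.** *There is an auditor, whose stakes depend only on past errors, with the following property. Let $D>0$ and $u_t=0$. Let the radii be arbitrary, and let $S_t=D\,\mathbf 1\{s_t<D\}$.*

*(a) If $\sup_TW_T<\infty$, then $\limsup_TR_T/\sqrt{2V_T\ln\ln V_T}\ge1$.*

*(b) If $W_T=O(V_T^\theta)$ for some $\theta\in(0,1/2)$, then $\limsup_TR_T/\sqrt{V_T}\ge c(\theta)$.*

*In both cases $V_T\sim\sigma^2D^2T$. The conclusions of case (a) also hold whenever the errors obey the two-sided law of the iterated logarithm.*

The baseline here is a fixed radius, so the constant in Corollary 2(c) is optimal as well. Moreover, a predictor with bounded regret against the zero radius, such as the KT predictor, violates the law of the iterated logarithm on some bounded stream.

**Necessity of the Assumptions.** Theorem 1 assumes continuous stakes and, in part (b), a regular stream. The next result shows that neither condition can be dropped. It also identifies the order of moment at which sublinear cost becomes possible.

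**Proposition 5.**

*(a) If stakes may be discontinuous in the radius, then on a constant stream one auditor becomes exponentially rich against every predictor.*

*(b) For every predictor, there is a stream with $|r_t|\le\sqrt{V_{t-1}}\,L(V_{t-1})$ for all $t$ on which either (1) fails, or $V_T\to\infty$ and $\limsup_TR_T/\sqrt{V_T\ln\ln V_T}=\infty$.*

*(c) A variant of Algorithm 1 achieves $\sup_TW_T<\infty$ and $\limsup_TR_T/T\le0$, for every auditor, whenever $\sum_{t\le T}|r_t|^p=O(T)$ for some unknown $p>1$. No predictor achieves this for $p=1$.*

## 4. Conclusion

Long-term coverage is one case of a general principle. Any prescribed almost-sure property of the oracle's errors can be guaranteed on every regular stream, without tuning and without a bound on the scores. The worst-case cost is given exactly by the law of the iterated logarithm, measured on the scale of the baseline's own errors.

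The results have three limitations. The auditor for an abstract law need not be computable, so the method is only as efficient as the chosen test. The sharp constants are asymptotic, and we report no experiments. Finally, the lower bounds let the response depend on the issued radius. This is no restriction for deterministic predictors, but it leaves open the cost for randomized predictors on streams fixed in advance.

## Impact Statement

A forecaster who knows a betting-based backtest in advance can keep its evidence bounded while adding little to the pinball loss. Passing such a backtest should therefore not be taken as evidence that the forecaster understands the data.

---

# Appendix

## A. Omitted Details

**Examples of Regular Streams.** Suppose that the residuals are bounded. If $V_t\to\infty$, then $M(V_t)\to\infty$. Otherwise $r_t\to0$, while $M>1$. In both cases the stream is regular.

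Next, let $r_t=t^k\varepsilon_t$ with $k\ge0$, where $(\varepsilon_t)$ is stationary and ergodic and $0<\mathbb E|\varepsilon_1|^p<\infty$ for some $p>2$. By the Borel–Cantelli lemma, $|r_t|\le t^{k+1/p}$ eventually. The ergodic theorem, applied to the rounds between $t/2$ and $t$, shows that $V_t$ eventually exceeds a positive multiple of $t^{2k+1}$. Since $1/p<1/2$, the stream is almost surely regular.

**The Predictor of Theorem 3.** Choose $\varepsilon\in(0,1)$ such that

$$\int_\varepsilon^{1/\varepsilon}e^{cx-(1+\varepsilon)x^2/2}\,x^{-1-2\theta}dx\;>\;e^{\varepsilon(c+1)}\int_\varepsilon^\infty x^{-1-2\theta}dx. \tag{3}$$

Such an $\varepsilon$ exists. Indeed, $(e^{\varepsilon(c+1)}-1)\varepsilon^{-2\theta}\to0$ as $\varepsilon\downarrow0$. By dominated convergence, the left side minus the right side therefore tends to $-J(c,\theta)>0$.

Let $\mu(d\eta)=\eta^{-1-2\theta}d\eta$ and $H(V)=[\varepsilon/\sqrt V,\ 1/(\varepsilon\sqrt V)]$. Define

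$$\Psi^\circ(R,V)=\int_{H(V)}e^{\eta R-(1+\varepsilon)\eta^2V/2}\,\mu(d\eta),\qquad M^\circ(V)=\frac{\varepsilon^2\sqrt V}2,$$

$$B(V)=e^{\varepsilon(c+1)}\,\mu\big([\varepsilon/\sqrt V,\infty)\big).$$

Define $\Gamma^\circ(b;R,V)$ by inserting the factor $\gamma(\eta b)$ into the integral for $\Psi^\circ$. Note that $B(V)$ is a constant multiple of $V^\theta$, and that $\Psi^\circ(0,V)<B(V)$.

The predictor maintains a multiplier $\omega>0$ and the excess loss $\tilde R_t$ accumulated since its last reset. It runs Algorithm 1 with

$$m_t=M^\circ(V_{t-1}),\qquad F_t(b)=\omega\,\beta_t(u_t+b)-\Gamma^\circ(b;\tilde R_{t-1},V_{t-1}).$$

It resets at time $0$ and after every round with $|r_t|\ge m_t$. A reset sets

$$\tilde R_t=0,\qquad\omega=\frac{B(V_t)-\Psi^\circ(0,V_t)}{1+W_t}.$$

The quantity $V_t$ is never reset.

## B. Proofs

We begin with two lemmas. The first bounds one step of the second gambler by a fair bet. It places no restriction on the size of the residual.

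**Lemma 6.** *Let $\eta,\lambda>0$ and $b\in\mathbb R$ satisfy $1/\eta\ge1/\lambda+|b|$. For any $r\in\mathbb R$, put $g=\alpha-\mathbf 1\{r>b\}$. Then*

$$\exp\{\eta(gb-\lambda q(r)/2)\}\le1+\gamma(\eta b)\,g.$$

*In particular, the right side is positive for both values of $g$.*

*Proof.* For $a\in(0,1)$ and $x\in[0,1)$,

$$(1-a)e^{ax}+a(1-x)^{1-a}\le1. \tag{4}$$

Indeed, equality holds at $x=0$, and the derivative of the left side is $a(1-a)\big(e^{ax}-(1-x)^{-a}\big)\le0$.

Let $x=\eta|b|$. The hypothesis gives $1-x\ge\eta/\lambda>0$, so

$$-\ln(1-x)\le x+\frac{x^2}{2(1-x)}\le x+\frac{\eta\lambda b^2}2. \tag{5}$$

Suppose that $b\ge0$. If $r\le b$, the right side of the claim equals $e^{\alpha x}=e^{\eta gb}$, and the claim follows from $q\ge0$. If $r>b$, then $q(r)\ge(1-\alpha)b^2$. By (5), and by (4) with $a=\alpha$, the left side is at most

$$(1-x)^{1-\alpha}\le\frac{1-(1-\alpha)e^{\alpha x}}\alpha=1+\gamma(x)\,g.$$

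Suppose that $b<0$. If $r>b$, the right side equals $e^{(1-\alpha)x}=e^{\eta gb}$, and the claim again follows. If $r\le b$, then $q(r)\ge\alpha b^2$. By (5), and by (4) with $a=1-\alpha$, the left side is at most

$$(1-x)^\alpha\le\frac{1-\alpha e^{(1-\alpha)x}}{1-\alpha}=1+\gamma(-x)\,g.\qquad\blacksquare$$

**Lemma 7.** *Suppose that $V\ge e^e$, $C\ge1$ and $\Psi(R,V)\le C$. Write $L=L(V)$. Then*

$$R\le8.2\sqrt{VL}+3\ln C\,\sqrt{V/L}.$$

*Moreover, for fixed $C$, we have $R\le(1+o(1))\sqrt{2VL}$ as $V\to\infty$.*

*Proof.* Fix $\rho\in(1,e]$ and put

$$h=\ln C+L(\rho V)+2\ln L(\rho V)-\ln\ln\rho>0.$$

Then

$$\pi([V,\rho V])\ge\frac{\ln\rho}{\ln(\rho V)\,L(\rho V)^2}=Ce^{-h}.$$

Since $\Psi(R,V)\le C$, some $v\in[V,\rho V]$ satisfies $\eta_v(R-\lambda_vV/2)\le h$. Using $\lambda_v\le\lambda_V$ and $L(v)\ge L$, we obtain

$$R\le\frac{\lambda_vV}2+\frac h{\eta_v}\le\sqrt{\frac{VL}2}+h\sqrt{\rho V}\left(\frac1{\sqrt{2L}}+\frac1L\right). \tag{6}$$

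For the first claim, take $\rho=e$. Since $L(eV)\le1.32L$ and $2\ln x\le x$, we have $h\le\ln C+2.64L$. The factor multiplying $h$ in (6) is at most $2.82\sqrt{V/L}$, and the claim follows.

For the second claim, fix $C$ and $\rho$. Then $h=(1+o(1))L$, and (6) becomes

$$R\le\Big(\frac{1+\sqrt\rho}2+o(1)\Big)\sqrt{2VL}.$$

Now let $\rho\downarrow1$. $\blacksquare$

### Proof of Theorem 1

Let $\Phi_t=W_t+\Psi(R_t,V_t)$. Then $\Phi_0\le2$.

**1.** For $v\ge V_{t-1}$, we have $|b_t|\le m_t\le M(v)$. Lemma 6 therefore applies to $(\eta_v,\lambda_v,b_t,r_t)$, with $g=g_t$. By (2), and since $V_t\ge V_{t-1}$,

$$\begin{aligned}\Psi(R_t,V_t)&\le\int_{V_{t-1}}^\infty e^{\eta_v(R_{t-1}-\lambda_vV_{t-1}/2)}\,e^{\eta_v(g_tb_t-\lambda_vq(r_t)/2)}\,\pi(dv)\\&\le\Psi(R_{t-1},V_{t-1})+\Gamma(b_t;R_{t-1},V_{t-1})\,g_t.\end{aligned}$$

Adding the update of the auditor's wealth gives

$$\Phi_t\le\Phi_{t-1}-F_t(b_t)\,g_t. \tag{7}$$

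**2.** Suppose that round $t$ is not exceptional, so that $|r_t|<m_t$. The function $F_t$ is continuous, so one of the following holds:

- $F_t(b_t)=0$.
- $F_t(b_t)>0$ and $b_t=m_t>r_t$. The interval covers, so $g_t>0$.
- $F_t(b_t)<0$ and $b_t=-m_t<r_t$. The interval misses, so $g_t<0$.

In each case, (7) gives $\Phi_t\le\Phi_{t-1}$.

**3.** Now consider any round. By Lemma 6 and the limits on the stakes, the right side of (7) is nonnegative for both values of $g_t$. Its two values, weighted by $1-\alpha$ and $\alpha$, average to $\Phi_{t-1}$. Since $\alpha\le1/2$, it follows that $\Phi_t\le\Phi_{t-1}/\alpha$.

**4.** Steps 2 and 3 give $\Phi_T\le2\alpha^{-n_T}$. Both summands of $\Phi_T$ are nonnegative, so each obeys this bound. Lemma 7 with $C=2\alpha^{-n_T}$ proves (a), because $8.2+3\ln2<11$. On a regular stream, $C$ can be chosen independently of $T$, and the second claim of Lemma 7 proves (b). $\blacksquare$

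### Proof of Corollary 2

**1.** Every auditor satisfies $|\beta_t|\le\alpha^{-t}$. By dominated convergence, a mixture of auditors under a probability measure has continuous stakes, so it is again an auditor. If a countable mixture with positive weights has bounded wealth, then so does each component. We run Algorithm 1 with such a mixture of the auditors built in steps 2 and 3. By Theorem 1, each of them has bounded wealth on a regular stream.

**2.** For (a), we recall Ville's construction. Let $P$ be the Bernoulli$(\alpha)$ product measure. Choose open sets $O_j\supseteq\mathcal A^c$ with $P(O_j)\le2^{-j}$ for $j\ge1$. The sum

$$\sum_{j\ge1}P(O_j\mid\mathrm{err}_1,\dots,\mathrm{err}_t)$$

is a finite nonnegative martingale that starts at a value of at most one. After we add a constant, it is the wealth of an auditor. On a sequence outside $\mathcal A$, each summand eventually equals one, so the wealth diverges. This proves (a).

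**3.** For (b), let $\xi\sim\mathrm{Bernoulli}(\alpha)$ and $\Lambda(z)=\ln\mathbb E\,e^{z(\alpha-\xi)}$. Since $\mathbb E|\alpha-\xi|^k\le\sigma^2$ for $k\ge2$, expanding the exponential gives

$$\Lambda(z)\le\frac{\sigma^2z^2}{2(1-|z|)},\qquad|z|<1.$$

Fix a weight $f$ and a value $v\ge e^e$, and put $z_t=\eta_vf_t(s_t)$. The factor $e^{z_tg_t-\Lambda(z_t)}$ is positive and continuous in $s_t$. It has mean one when $\mathrm{err}_t$ is Bernoulli$(\alpha)$. The product of these factors is therefore the wealth of an auditor.

Since $M(v)>1$, we have $1-|z_t|\ge\eta_v/\lambda_v$. Hence $\Lambda(z_t)\le\eta_v\lambda_v\sigma^2f_t(s_t)^2/2$. Mixing over $v\sim\pi$ gives an auditor whose wealth is at least $\Psi(Z_T^f,A_T^f)$. We include this auditor for both $f$ and $-f$. Lemma 7 then proves (b).

**4.** For (c), note that the baseline decreases by $\alpha/\sqrt t$, or drops to zero, whenever $u_t\ge D$. Otherwise it increases by less than $1/\sqrt t$. Thus $u_t\in[0,D+1]$ and $\limsup_tu_t\le D$. In particular, the stream is regular.

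Projected gradient descent with steps $t^{-1/2}$ and gradients bounded by one has regret at most $(d^2/2+1)\sqrt T$ on an interval of length $d$ (Zinkevich, 2003). The baseline therefore has regret $O(\sqrt T)$.

For $S\in[0,D]$, we have $\alpha\ell(0,S)+(1-\alpha)\ell(D,S)=\sigma^2D$. So the best fixed radius has total loss at most $\sigma^2DT$. Since $q(r_t)=|r_t|\,\ell(u_t,S_t)$ and $\limsup_t|r_t|\le D$, we get $V_T\le\sigma^2D^2T+o(T)$.

If $V_T\to\infty$, then (c) follows from Theorem 1(b). Otherwise it follows from Theorem 1(a). $\blacksquare$

### Proof of Theorem 3

We show by induction that

$$\omega W_t+\Psi^\circ(\tilde R_t,V_t)\le B(V_t). \tag{8}$$

**1.** Inequality (8) holds after each reset, by the choice of $\omega$.

Substituting $\eta=x/\sqrt V$ shows that (3) is equivalent to $\Psi^\circ(c\sqrt V,V)>B(V)$. Since $\Psi^\circ$ is increasing in $R$, inequality (8) implies $\tilde R_t<c\sqrt{V_t}$.

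**2.** Suppose that (8) holds at time $t-1$ and that round $t$ causes no reset. We have

$$H(V_t)\subseteq H(V_{t-1})\cup\big[\varepsilon/\sqrt{V_t},\ \varepsilon/\sqrt{V_{t-1}}\big).$$

For $\eta\in H(V_{t-1})$ and $\lambda=(1+\varepsilon)\eta$,

$$\frac1\eta-\frac1\lambda=\frac\varepsilon{(1+\varepsilon)\eta}\ge M^\circ(V_{t-1})\ge|b_t|.$$

So Lemma 6 applies, and steps 1 and 2 of the proof of Theorem 1 give

$$\omega W_t+\int_{H(V_{t-1})}e^{\eta\tilde R_t-(1+\varepsilon)\eta^2V_t/2}\,\mu(d\eta)\le B(V_{t-1}).$$

Also, $\tilde R_t\le\tilde R_{t-1}+|b_t|\le(c+1)\sqrt{V_{t-1}}$. On the remaining interval of values of $\eta$, the integrand is therefore at most $e^{\varepsilon(c+1)}$. That interval contributes at most $B(V_t)-B(V_{t-1})$, which proves (8) at time $t$.

**3.** On a regular stream with $V_t\to\infty$, we eventually have $|r_t|<M(V_{t-1})<M^\circ(V_{t-1})$. Hence there is a last reset. After it, both $\omega$ and $R_t-\tilde R_t$ are constant. The two claims now follow from (8) and step 1. $\blacksquare$

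### Proof of Theorem 4

Let $Z_t=\sum_{i\le t}g_i$, and let $\Lambda$ be as in the proof of Corollary 2.

**1.** If $s_t<D$, the interval misses, and the excess loss in that round is $-(1-\alpha)s_t\ge Dg_t$. If $s_t\ge D$, the interval covers, and the excess loss is $\alpha s_t\ge Dg_t$. Hence

$$R_T\ge DZ_T,\qquad V_T=e^e+(1-\alpha)D^2\sum_{t\le T}\mathrm{err}_t. \tag{9}$$

**2.** The auditor is a countable mixture, with positive weights, of three kinds of components.

(i) For each rational $z$, we include the auditor with wealth $e^{zZ_t-t\Lambda(z)}$.

(ii) We include Ville's auditor for the classical law of the iterated logarithm. This law states that almost surely $\limsup_t\pm Z_t/\sqrt{2\sigma^2t\ln\ln t}=1$ for both signs.

(iii) For each rational $\vartheta\in(0,1/2)$, let

$$N_t=\int_0^1\big(1-e^{\eta Z_t-t\Lambda(\eta)}\big)\,\eta^{-1-2\vartheta}\,d\eta.$$

The integral converges because $2\vartheta<1$. Under Bernoulli$(\alpha)$ errors, $N_t$ is a martingale with $N_0=0$. For each integer $k\ge1$, we include the auditor with wealth $1+N_t/k$, which stops betting permanently just before the first round that could make its wealth negative.

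**3.** Suppose that (1) fails. Then for some $\delta>0$ and one choice of sign, $\pm Z_t\ge\delta t$ infinitely often. Since $\Lambda(z)=O(z^2)$ near zero, a component of kind (i) grows exponentially along those times. As $V_T=O(T)$, this contradicts the hypothesis of either (a) or (b). So (1) holds, and (9) gives $V_T\sim\sigma^2D^2T$.

**4.** In case (a), component (ii) has bounded wealth, so the errors obey the law of the iterated logarithm. That law alone implies (1), and together with (9) it gives the conclusion of (a).

**5.** In case (b), suppose that $\limsup_TR_T/\sqrt{V_T}<c(\theta)$. By (9) and step 3, there is $c\in(0,c(\theta))$ such that $Z_{t-1}+\alpha\le c\sigma\sqrt t$ for all large $t$. Since $J(c,\theta)>0$, continuity gives a rational $\vartheta\in(\theta,1/2)$ with $J(c,\vartheta)>0$.

Put $\varphi_t(x)=t\Lambda(x/(\sigma\sqrt t))$. For all large $t$, both values that $N_t$ can take given the past are at least

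$$(\sigma^2t)^\vartheta\int_0^{\sigma\sqrt t}\big(1-e^{cx-\varphi_t(x)}\big)\,x^{-1-2\vartheta}\,dx. \tag{10}$$

We have $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(0)=\sigma^2$, so $\varphi_t(x)\to x^2/2$. The function $\Lambda''$ is continuous and positive on $[0,1]$. Thus $\varphi_t(x)/x^2$ lies between two positive constants on the range of integration, uniformly in $t$.

The integrand in (10) is therefore dominated by a constant multiple of $\min\{x,1\}\,x^{-1-2\vartheta}$. It follows that the integral tends to $J(c,\vartheta)>0$.

Consequently, the possible values of $N_t$ are bounded below along the whole path, and for large $k$ the corresponding auditor never stops betting. By (10), $W_T$ eventually exceeds a positive multiple of $T^\vartheta$. This contradicts $W_T=O(T^\theta)$. $\blacksquare$

### Proof of Proposition 5

**1.** For (a), let $S_t=1$. Let the stake be $W_{t-1}$ when $s<1$ and $-W_{t-1}$ when $s\ge1$. The auditor wins every bet, so $W_t\ge(1+\alpha)W_{t-1}$.

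**2.** For (b), let $u_t=0$, $a_t=\sqrt{V_{t-1}}\,L(V_{t-1})$ and $S_t=a_t\mathbf 1\{s_t<a_t\}$. If (1) holds, then both outcomes occur infinitely often.

At a miss, $V_t\ge\frac32V_{t-1}$, and the excess loss is at least $-(1-\alpha)a_t\ge-\sqrt{V_t}$. So $V_T\to\infty$, and the misses up to time $T$ contribute at least $-6\sqrt{V_T}$ in total.

At a covered round, the excess loss is at least $\alpha a_t$, and $V_t=V_{t-1}$. Hence at every covered round $T$,

$$R_T\ge\big(\alpha L(V_T)-6\big)\sqrt{V_T}.$$

This proves (b).

**3.** For the first claim of (c), add $t/\ln^2(t+1)$ to the increment of $V_t$ in each round. Since $\Psi$ is nonincreasing in $V$, the proof of Theorem 1 applies to the enlarged $V_t$.

By Hölder's inequality, we may assume that $p\le2$. Then $|r_t|=O(t^{1/p})$ and $\sum_{t\le T}r_t^2=O(T^{2/p})$. The enlarged $V_T$ is thus of order $T^2/\ln^2T$, and only finitely many rounds are exceptional. Theorem 1 gives bounded wealth and $R_T\le O(T\sqrt{\ln\ln T}/\ln T)$.

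**4.** For $p=1$, take Ville's auditor for the almost-sure event that $\mathrm{err}_{j!}=0$ for infinitely many $j$. Let $u_t=0$. Set $S_t=t$ if $t$ is a factorial and $s_t<t$, and set $S_t=0$ otherwise. Then $\sum_{t\le T}|r_t|\le2T$.

If the wealth is bounded, then $s_{j!}\ge j!$ for infinitely many $j$. Each such round has excess loss at least $\alpha\,j!$, while the baseline's total loss before it is at most $2(j-1)!$. Therefore $R_{j!}\ge\alpha\,j!-2(j-1)!$ infinitely often, and $\limsup_TR_T/T\ge\alpha$. $\blacksquare$
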